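# Interval estimation in multi-class ROC analysis: the sample size needed for the hypervolume when the classes are many

Claude

*Autonomous unpublished manuscript*

**Abstract.** To, Adimari and Chiogna (2023) gave a scaled $\chi^2$ pivot for the volume under a ROC surface and indicated its extension to the hypervolume under the ROC manifold (HUM) of $M$ ordered classes. This article determines how far that extension, or any other method, can go as $M$ grows. We take $n$ observations per class and assume that each class density, relative to a common continuous distribution, varies by at most a fixed factor $\Gamma>1$. Let $a>1$ solve $e^{a-1}/a=\Gamma$, and put $\kappa=\max(2,a)$. A confidence interval that is valid on this model and locates the HUM to a small relative error $\varepsilon$ requires $n$ of order at least $M^\kappa/\varepsilon^2$, even for stochastically ordered classes. The empirical HUM attains this bound up to a factor $\Lambda_M$. This factor is $C^{\log^*M}$, with $\log^*$ the iterated logarithm, except at the transition point $\Gamma=e/2$, where it is $C(\log M)^2$. The scaled $\chi^2$ approximation holds uniformly on the model if $n/(M^\kappa\Lambda_M)\to\infty$, and it fails for explicit distributions if $n/M^\kappa\to0$.

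**Key words:** Empirical likelihood; HUM; Minimax lower bound; Muckenhoupt weight; Sample size.

## 1. Introduction

Likelihood-type pivots are a standard route to nonparametric confidence intervals, and the empirical likelihood (EL) supplies them in many problems (Owen, 2001). Their calibration rests on large-sample arguments. It is therefore important to know how large a sample must be as the problem becomes more complex (see, for instance, Hjort, McKeague and Van Keilegom, 2009).

In receiver operating characteristic (ROC) analysis, one source of complexity is the number of disease stages. Let $Y_1,\dots,Y_M$ be independent test results from $M$ ordered classes, with distribution functions $F_1,\dots,F_M$. The HUM is
$$\beta=\Pr(Y_1<\dots<Y_M),$$
and for $M=3$ it is the volume under the ROC surface (VUS). Given independent samples of size $n$ from the classes, its unbiased estimator (Nakas and Yiannoutsos, 2004) is
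$$\widehat\beta=n^{-M}\sum_{i_1,\dots,i_M}\mathrm I(Y_{1i_1}<\dots<Y_{Mi_M}).$$

EL intervals for the VUS were developed by Wan (2012), through placement values, and by Guangming, Xiping and Wang (2013) and Garg and others (2024), through the jackknife. To, Adimari and Chiogna (2023) proposed the simpler statistic
$$\ell(\beta)=2Mn\left\{\widehat\beta\log\frac{\widehat\beta}{\beta}+(1-\widehat\beta)\log\frac{1-\widehat\beta}{1-\beta}\right\},\tag{1.1}$$
where we take $0\log0=0$. Their Theorem 2.3 states that, for $M=3$, $w\ell(\beta)$ has a $\chi^2_1$ limit for a suitable constant $w$. Their Discussion points out that the argument carries over to more classes.

In all these results the number of classes is fixed. When it grows and the classes overlap, $\beta$ is very small, like its chance level $1/M!$, so only relative accuracy is informative. The general bound $\mathrm{Var}(\widehat\beta)\le\beta(1-\beta)/n$, which follows by averaging over disjoint tuples as in Hoeffding (1963), guarantees such accuracy only when $n\gg1/\beta$.

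The closest earlier result we know for growing $M$ is due to Pinsky (2006). He proved that the number of increasing subsequences of length $k$ in a uniform permutation of size $N$ has vanishing relative variance if and only if $k=o(N^{2/5})$. This is the one-sample analogue of $\widehat\beta$ for a useless test. With $k=M$ and $N=Mn$, it suggests that $n\gg M^{3/2}$ should be enough. We have found no corresponding result, and no minimax lower bound, for classes with different distributions.

This article provides both under bounded likelihood ratios. The required sample size is polynomial in $M$, but its exponent is never $3/2$. It equals $2$ for every bound $\Gamma\in(1,e/2]$, however close to $1$, and then increases without limit. The exponent comes from a link with Muckenhoupt's $A_\infty$ condition, in the form given by Hruščëv (1984). Conditionally on a correct ordering, the spacings between the test results satisfy this condition, after averaging over blocks, with constant close to $\Gamma$. The sharp distributional estimate for such weights belongs to a known theory (Korenovskii, 1992; Vasyunin, 2004; Reznikov, 2013). What is new here is the link and its statistical consequences.

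Section 2 states the results. Section 3 constructs the distributions that give the lower bound, and Section 4 discusses scope and open points. Proofs are collected in the Supplementary Materials.

## 2. The results

### 2.1 The model

For $\Gamma>1$, let $\mathcal F_M(\Gamma)$ be the set of $F=(F_1,\dots,F_M)$ such that
$$dF_d=\frac{h_d\,dG}{\int h_d\,dG},\qquad 1\le h_d\le\Gamma,\qquad d=1,\dots,M,\tag{2.1}$$
for some continuous distribution $G$ and some weights $h_d$. The model involves no smoothness and is invariant under increasing transformations of the test. Within it, the likelihood ratio of any two classes lies in $[\Gamma^{-2},\Gamma^2]$, and $\Gamma^{-M}\le M!\,\beta\le\Gamma^M$. Let $\mathcal S_M(\Gamma)$ be the stochastically ordered submodel, in which $F_1\ge\dots\ge F_M$.

Define $a>1$ and $\kappa$ by
$$\frac{e^{a-1}}{a}=\Gamma,\qquad \kappa=\max(2,a).\tag{2.2}$$
Thus $\kappa=2$ for $\Gamma\le e/2\approx1.36$, while $\kappa\approx2.68$, $3.99$ and $4.89$ for $\Gamma=2$, $5$ and $10$. Throughout, $\Gamma$ is fixed and $M\ge2$. The constants $c$, $C$ and $M_0$ are positive and depend only on $\Gamma$ and, where present, on $\alpha$.

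### 2.2 A lower bound for confidence intervals for the HUM

**Theorem 2.1.** *Let $\alpha\in(0,1/3)$, $M\ge M_0$ and $n\ge1$. Consider any confidence interval for $\beta$, possibly randomized, with coverage at least $1-\alpha$ on $\mathcal S_M(\Gamma)$. There is $F\in\mathcal S_M(\Gamma)$ under which, with probability at least $1-3\alpha$, the interval contains two positive numbers whose log-ratio is at least*
$$c\,\min\left\{1,\sqrt{M^\kappa/n}\right\}.$$

Section B of the Supplementary Materials gives the proof.

### 2.3 A matching upper bound

Let $\log^*M$ be the number of times the logarithm must be applied to $M$ to reach a value at most $1$. For a constant $C_0$, put
$$\Lambda_M=\begin{cases}C_0^{\log^*M},&\Gamma\ne e/2,\\ C_0(\log M)^2,&\Gamma=e/2.\end{cases}$$

**Theorem 2.2.** *There is $C_0=C_0(\Gamma)>1$ such that, for all $M$, all $n$ and all $F\in\mathcal F_M(\Gamma)$,*
$$\mathrm{Var}(\widehat\beta/\beta)\le\exp(M^\kappa\Lambda_M/n)-1.$$

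The proof occupies Sections C and D.

The two theorems determine the sample size. Let $n^*$ be the least $n$ for which some interval $[\underline\beta,\overline\beta]$ has coverage at least $1-\alpha$ on $\mathcal F_M(\Gamma)$ and always satisfies $\overline\beta\le e^\varepsilon\underline\beta$. For $\alpha<1/3$, $M\ge M_0$ and $0<\varepsilon<c$,
$$c\,\frac{M^\kappa}{\varepsilon^2}\le n^*\le C\,\frac{M^\kappa\Lambda_M}{\varepsilon^2}.\tag{2.3}$$
The left inequality is Theorem 2.1. The right one follows from Chebyshev's inequality, applied to the interval $[\widehat\beta/(1+\varepsilon/3),\,\widehat\beta/(1-\varepsilon/3)]$.

### 2.4 Range of validity of the $\chi^2$ approximation

Define
$$g_d(y)=\frac{\Pr(Y_1<\dots<Y_M\mid Y_d=y)}{\beta},\qquad V=\sum_{d=1}^M\mathrm{Var}\,g_d(Y_d),\qquad w=\frac{1-\beta}{M\beta V}.$$

**Theorem 2.3.** *Let $M$, $n$ and $F$ vary along a sequence.*

*(i) If $n/(M^\kappa\Lambda_M)\to\infty$, then $w\ell(\beta)\xrightarrow{d}\chi^2_1$ for every sequence $F\in\mathcal F_M(\Gamma)$.*

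*(ii) If $n/M^\kappa\to0$, there is a sequence $F\in\mathcal S_M(\Gamma)$ for which $\widehat\beta/\beta\to0$ in probability. Along it, no deterministic rescaling of $\ell(\beta)$ has a $\chi^2_1$ limit.*

Section E gives the proof.

The constant $w$ can be estimated by the median-matching device of To, Adimari and Chiogna (2023), which we apply to subsamples instead of bootstrap samples. Form $B$ disjoint subsamples with $\lfloor n/B\rfloor$ observations per class. Compute (1.1) on each one, with $\widehat\beta$ from the full sample as its argument. Let $\widehat w$ be the median of $\chi^2_1$ divided by the median of these $B$ values.

If $B\to\infty$ and $n/(BM^\kappa\Lambda_M)\to\infty$, Section E shows that
$$\{\beta':\widehat w\,\ell(\beta')\le\chi^2_{1,1-\alpha}\}\tag{2.4}$$
has limiting coverage $1-\alpha$, uniformly on $\mathcal F_M(\Gamma)$. Its length on the log scale is $O_p(\sqrt{M^\kappa\Lambda_M/n})$. By Theorem 2.1, no valid interval improves this worst-case rate by more than $\sqrt{\Lambda_M}$.

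## 3. Two illustrative examples

In both examples $G$ is uniform on an interval divided into cells. Consecutive classes form groups, and each group has increased weight on its own cell. We write $\mathrm{TV}(F,F')$ for the total variation distance between the laws of the whole data set.

### 3.1 Equal cells

Divide $[0,1]$ into $L=\lceil M/k_0\rceil$ equal cells and the classes into $L$ groups of size at most $k_0$. For $0\le t\le\log\Gamma$, let $F^t$ give each class the weight $e^t$ on its own cell and $1$ elsewhere. Then $F^t\in\mathcal S_M(\Gamma)$.

**Proposition 3.1.** *For a suitable $k_0=k_0(\Gamma)$, let $M\ge M_0$ and $0<s\le\log\Gamma$. Then $F=F^{\log\Gamma}$ and $F'=F^{\log\Gamma-s}$ satisfy*
$$\log\frac{\beta(F)}{\beta(F')}\ge\frac{Ms}{2},\qquad \mathrm{TV}(F,F')\le Cs\sqrt n.$$

### 3.2 Growing cells

Let group $l$ contain $l$ classes, for $l=1,\dots,L$, the last group being possibly incomplete. Take consecutive cells $I_0=[0,1],I_1,\dots,I_L$, where $I_l$ has right endpoint $y_l$ and length
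$$\lambda_l=l^{2a-1}+l^{2a-3/2},\qquad l\ge1.$$
Then $L\asymp\sqrt M$ and $y_L\asymp M^a$. Class 1 has weight
$$h_1=1\text{ on }I_0,\qquad h_1=\Gamma\text{ on }I_1,\qquad h_1=\Gamma-(\Gamma-1)\lambda_{l-1}/\lambda_l\text{ on }I_l\ (l\ge2).$$
A class $d$ in group $l$ has weight $1$ to the left of $I_l$, weight $\Gamma$ on $I_l$, and weight $h_1$ to the right of $I_l$. Call the resulting model $F$.

By telescoping, $\int_0^{y_l}h_1=y_l+(\Gamma-1)\lambda_l$ for $l\ge1$. Hence $\int_0^yh_d$ equals $y$ for $y\le y_{l-1}$, equals $\int_0^yh_1$ for $y\ge y_l$, and is linear in between. These integrals are nonincreasing in $d$ and have the same total, so $F\in\mathcal S_M(\Gamma)$.

**Proposition 3.2.** *(a) We have $F_1(y)\le CyM^{-a}$, whereas*
$$\lim_{y\to\infty}\sup_M\Pr(Y_1>y\mid Y_1<\dots<Y_M)=0.$$

*(b) Let $M\ge M_0$ and $0<s\le\min(1,\Gamma-1)$. Obtain $F'$ by raising the weight of class 1 alone to $1+s$ on $I_0$. Then $F'\in\mathcal S_M(\Gamma)$ and*
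$$\log\frac{\beta(F')}{\beta(F)}\ge cs,\qquad \mathrm{TV}(F,F')\le Cs\sqrt{n/M^a}.$$

Almost all of the HUM is thus carried by a fraction of order $M^{-a}$ of the first class. Informally, placing $k$ ordered points along the curve $d\mapsto d^a$, instead of spreading them evenly, costs a factor $(e^{a-1}/a)^k$ in volume. The weights repay a factor $\Gamma^k$, and equation (2.2) balances the two.

## 4. Discussion

The statistic (1.1) remains usable with many classes essentially as long as any interval is. On the model (2.1), the threshold for both is $n=M^{\kappa+o(1)}$. We close with three comments.

**Ordered means and smooth densities.** In Section 3, mix each $F_d$ with a small amount of a density proportional to $e^{t_dy}$ on the same support, where the $t_d$ are small and increasing. Then convolve all classes with one narrow Gaussian. Both operations preserve $\mathcal S_M(\Gamma)$ and can be made arbitrarily small in total variation. Theorem 2.1 therefore persists under the strictly ordered means assumed by To, Adimari and Chiogna (2023), and for infinitely differentiable densities with no uniform bound on the derivatives.

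**Unbounded likelihood ratios.** Since $a\to\infty$ as $\Gamma\to\infty$, stochastic ordering alone does not allow a small relative error with any sample size polynomial in $M$.

**Open points.** We have not determined whether the factor $\Lambda_M$ is necessary, nor whether the original bootstrap calibration works throughout the range of Theorem 2.3(i). The results concern balanced designs and orders of magnitude in $M$, and they do not alter the three-class theory. Unbalanced designs deserve study, because the second example suggests oversampling the extreme classes.

## Supplementary Materials

### A. Conditioning on a correct ordering

Let $Q$ be the law of $X=(X_1,\dots,X_M)$, the vector $(Y_1,\dots,Y_M)$ conditioned to be increasing. Except in Section B, we replace $Y_d$ by $G(Y_d)$, which almost surely preserves all ranks. Then $G$ is uniform on $[0,1]$, the densities satisfy $1/\Gamma\le f_d\le\Gamma$, and $Q$ has density proportional to $\prod_d h_d(x_d)$ on $\{x_1<\dots<x_M\}$. Put $X_0=0$ and $X_{M+1}=1$.

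Take a run of $k$ consecutive spacings $X_{d+1}-X_d$, and condition on all points not strictly inside it. The $k-1$ inner points, rescaled to $[0,1]$, have the law $Q$ of a member of $\mathcal F_{k-1}(\Gamma)$. We call this the *restriction property*. In particular, their density relative to uniform order statistics is at most $\Gamma^k$.

Consider a sub-run of $k'\ge k/2$ spacings. The conditional probability that it carries less than a fraction $\delta$ of the length of the run is at most
$$\Gamma^k\Pr\{\mathrm{Bin}(k-1,\delta)\ge k'\}\le(2\Gamma)^k\delta^{k'}\le(4\Gamma^2\delta)^{k'}.\tag{A.1}$$

For $S\subset\{1,\dots,M\}$, let $\beta_{\setminus S}$ be the HUM of the classes outside $S$, taken as $1$ if at most one class remains. Put
$$g_S(y_S)=\Pr(Y_1<\dots<Y_M\mid Y_S=y_S)/\beta.$$
This is the density of $X_S$ relative to $\prod_{d\in S}F_d$, and $g_S\le\beta_{\setminus S}/\beta$. The Hoeffding decomposition writes $\widehat\beta/\beta-1$ as a sum of orthogonal terms indexed by $S\neq\emptyset$. The term indexed by $S$ has variance at most
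$$n^{-|S|}\,\mathbb E g_S^2=n^{-|S|}\,\mathbb E_Qg_S\le n^{-|S|}\beta_{\setminus S}/\beta.\tag{A.2}$$

Define
$$\Phi_M=\max_{k\le M}\ \sup_{\mathcal F_k(\Gamma)}\ \mathbb E_Q\sum_{d=1}^k\frac1{X_{d+1}-X_{d-1}}.$$
Comparison with uniform order statistics gives $\Phi_M\le\Gamma^MM^2<\infty$.

**Lemma A.1.** *If $R\ge\Gamma\Phi_M$, then $\sum_{|S|=j}\beta_{\setminus S}/\beta\le R^j/j!$ for every $j$ and every member of $\mathcal F_k(\Gamma)$, $k\le M$.*

*Proof.* Integrating out $x_d$ gives
$$\frac{\beta_{\setminus d}}{\beta}=\mathbb E_Q\frac1{F_d(X_{d+1})-F_d(X_{d-1})}\le\Gamma\,\mathbb E_Q\frac1{X_{d+1}-X_{d-1}}.$$
This proves the case $j=1$. Applying that case after deleting any $j-1$ classes yields $j\sum_{|S|=j}\beta_{\setminus S}\le R\sum_{|S|=j-1}\beta_{\setminus S}$. ∎

### B. Proofs of Propositions 3.1 and 3.2 and of Theorem 2.1

*Proof of Proposition 3.1.* Put $t^*=\log\Gamma$ and $Z_t=\int_{x_1<\dots<x_M}\prod_dh_d(x_d)\,dx$. Then
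$$\beta(F^t)=Z_t\{1+(e^t-1)/L\}^{-M},\qquad Z_0=1/M!.$$
Keeping every class in its own cell gives $Z_{t^*}\ge\Gamma^ML^{-M}(k_0!)^{-L}$, so
$$\liminf_{M\to\infty}\frac1M\log\frac{Z_{t^*}}{Z_0}\ge t^*+\log k_0-1-\frac{\log k_0!}{k_0}.$$
By Stirling's formula we can fix $k_0$ so that the right side exceeds $3t^*/4$. Since $\log Z_t$ is convex, $\log(Z_{t^*}/Z_{t^*-s})\ge3Ms/4$ for large $M$. The derivative of $M\log\{1+(e^t-1)/L\}$ is at most $M\Gamma/L\le k_0\Gamma$, and the first claim follows.

Each class follows an exponential family in $t$ whose sufficient statistic has variance at most $\Gamma/L$. The Kullback–Leibler divergence for the whole sample is therefore at most $nMs^2\Gamma/(2L)\le nk_0\Gamma s^2/2$. Pinsker's inequality gives the second claim. ∎

*Proof of Proposition 3.2.* (a) The bound on $F_1$ follows from $y_L\asymp M^a$.

Set $X_{M+1}=y_L$, and regard $M+1$ as belonging to group $L$. Let $J$ be the first index whose point lies in its own cell. Fix $j$ in group $l\ge4$, and put
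$$k=\tfrac12(l-2)(l-1),\qquad p=j-1-k\in[0,2l],\qquad \bar y=y_l+(\Gamma-1)\lambda_l.$$
Condition on $X_j=x\in I_l$. The earlier points then have density proportional to $\prod_{i<j}h_i(x_i)$ on $\{x_1<\dots<x_{j-1}<x\}$.

Outside its own cell, every class has weight at most $h_1$. Configurations in which no earlier point is in its own cell thus have total weight at most
$$\frac{\bar y^{\,j-1}}{(j-1)!}\le\frac{\bar y^{\,k+p}}{k!\,p!}.$$
Configurations with groups $1,\dots,l-2$ in their own cells and the other $p$ points in $I_{l-1}$ have weight at least
$$\Gamma^k\,\frac{\lambda_{l-1}^p}{p!}\prod_{i\le l-2}\frac{\lambda_i^i}{i!}.$$
The ratio of these two quantities bounds $Q(J=j)$. As $\bar y/\lambda_{l-1}=O(l)$, Stirling's formula gives, uniformly in $M$,
$$\log Q(J=j)\le k\log\frac{\bar y}{k}-\sum_{i\le l-2}i\log\frac{\lambda_i}{i}-k\log\Gamma+O(l\log l).$$
Comparing sums with integrals,
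$$\log\frac{\bar y}k=(2a-2)\log l-\log a+\frac{4a}{4a-1}\,l^{-1/2}+O(l^{-1}),$$
$$\frac1k\sum_{i\le l-2}i\log\frac{\lambda_i}i=(2a-2)\log l-(a-1)+\frac43\,l^{-1/2}+O(l^{-1}\log l).$$
The leading terms cancel because $a-1-\log a=\log\Gamma$. Moreover $4a/(4a-1)<4/3$. Hence
$$Q(J=j)\le\exp(-cl^{3/2}+Cl\log l).$$
Since $X_1\le X_J$,
$$Q(X_1>y_{l_0})\le\sum_{l>l_0}(l+1)\exp(-cl^{3/2}+Cl\log l),$$
which tends to zero as $l_0\to\infty$.

(b) By (a), fix $y\ge1$ with $Q(X_1\le y)\ge1/2$ for all $M$. The function $g_1$ is nonincreasing and $1\le h_1\le\Gamma$, so
$$q=Q(X_1\in I_0)\ge\frac1{2\Gamma y}.$$
Put $\pi=F_1(I_0)\le CM^{-a}$. Then $\beta(F')/\beta(F)=(1+sq)/(1+s\pi)$, whose logarithm is at least $cs$ for large $M$.

The $\chi^2$ divergence of $F_1'$ from $F_1$ is at most $s^2\pi$. It bounds the Kullback–Leibler divergence, so Pinsker's inequality gives the bound on $\mathrm{TV}$. Finally, $F_1'$ is a mixture of $F_1$ and $F_1$ conditioned on $I_0$. Thus $F_1'\ge F_1$ and $F'\in\mathcal S_M(\Gamma)$. ∎

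*Proof of Theorem 2.1.* We use Le Cam's two-point argument. If $a\le2$, apply Proposition 3.1 with $s=c/\sqrt n$. If $a>2$, apply Proposition 3.2(b) with $s=c\min\{1,\sqrt{M^a/n}\}$. For small $c$ we have $\mathrm{TV}(F,F')\le\alpha$. Under $F$, the interval then contains both $\beta(F)$ and $\beta(F')$ with probability at least $1-3\alpha$. ∎

### C. A lemma on weights

Write $\langle u\rangle_I$ for the mean of $u$ over $I$. The next estimate is of the known type cited in the Introduction. We include a proof in order to control its constant.

**Lemma C.1.** *Let $u$ be a positive step function on an interval $J$, and suppose that $\langle u\rangle_I\le\Gamma_1\exp\langle\log u\rangle_I$ for every subinterval $I$. Let $b>1$ solve $e^{b-1}/b=\Gamma_1$. Then*
$$|\{u\le t\langle u\rangle_J\}|\le C_1|J|\,t^{1/(b-1)},\qquad t>0,$$
*where $C_1$ is bounded for $\Gamma_1$ in compact subsets of $(1,\infty)$.*

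*Proof.* Put $v=\log u$ and normalize so that $\langle v\rangle_J=0$. Let $\lambda\le0$. Riesz's rising sun lemma, in the form used by Klemes (1985), gives disjoint intervals $I$ with $\langle v\rangle_I=\lambda$ such that $v\ge\lambda$ almost everywhere outside their union.

The convex function $\psi(y)=e^y-\Gamma_1(1+y)$ is nonpositive on $[0,b-1]$ and nonnegative beyond $b-1$. So $\psi_0(y)=\psi(y)\mathrm I(y\le b-1)$ satisfies $\psi_0\le\psi$ everywhere and $\psi_0\le0$ on $[0,\infty)$. On each of the intervals above,
$$\langle\psi(v-\lambda)\rangle_I=e^{-\lambda}\langle u\rangle_I-\Gamma_1\le0.$$
Therefore $\int_J\psi_0(v-\lambda)\le0$.

Put $r=1/(b-1)$ and $H(y)=e^z-1-z$, where $z=\min(y-b+1,0)$. Differentiation gives $H'+rH=r\psi_0/\Gamma_1$. Consequently $e^{-r\lambda}\int_JH(v-\lambda)$ is nondecreasing in $\lambda\le0$.

Now $H(y)\ge H(0)>0$ for $y\le0$, and $H(y)\le b-1+y_-$. Also $\int_Jv_-=\int_Jv_+\le\int_Je^v\le\Gamma_1|J|$. It follows that
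$$H(0)\,|\{v\le\lambda\}|\le e^{r\lambda}\int_JH(v)\le(b-1+\Gamma_1)|J|e^{r\lambda}.$$
For $\lambda>0$ a bound of this form is trivial. Since $\langle u\rangle_J\le\Gamma_1$, taking $\lambda=\log(\Gamma_1t)$ finishes the proof. ∎

### D. Proof of Theorem 2.2

It suffices to show that
$$\Gamma\Phi_M\le M^\kappa\Lambda_M.\tag{D.1}$$
Indeed, (A.2) and Lemma A.1 then give $\mathrm{Var}(\widehat\beta/\beta)\le e^{R/n}-1$ with $R=M^\kappa\Lambda_M$.

Let $M$ be large. Put
$$\eta=1/\log M,\qquad m=\lceil(\log M)^3\rceil,\qquad N=\lfloor(M+1)/m\rfloor,$$
and let $U_i=X_{im}-X_{(i-1)m}$ for $1\le i\le N$. We write $\mathrm{AM}_I$ and $\mathrm{GM}_I$ for arithmetic and geometric means over an interval $I$ of indices.

**Step 1: the block lengths satisfy an $A_\infty$ condition.** Let $I$ contain $k$ blocks, and put $\rho=\mathrm{AM}_I(U)/\mathrm{GM}_I(U)$. For uniform order statistics, the normalized block lengths are Dirichlet$(m,\dots,m)$. In that case
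$$\mathbb E\rho^{k(m-1)}=k^{-k(m-1)}\binom{km-1}{k-1}\frac{(k(m-1))!}{((m-1)!)^k}\le(em)^k.$$
The restriction property and Markov's inequality give
$$Q(\rho>\Gamma e^\eta)\le\{em\Gamma e^{-\eta(m-1)}\}^k\le e^{-(\log M)^2/2}.$$
Let $\mathcal G$ be the event that $X_{Nm}\ge1/(8\Gamma^2)$ and
$$\mathrm{AM}_I(U)\le\Gamma e^\eta\,\mathrm{GM}_I(U)\quad\text{for every }I.\tag{D.2}$$
By a union bound and (A.1), $Q(\mathcal G^c)$ decays faster than every power of $1/M$, uniformly on the model.

**Step 2: smoothing.** Work on $\mathcal G$. If two adjacent runs with the same number of blocks have lengths $s$ and $s'$, then (D.2) gives $s+s'\le2\Gamma e^\eta\sqrt{ss'}$. Hence
$$s'\ge\theta s,\qquad\theta=1/(16\Gamma^2).\tag{D.3}$$
It follows that the first or last block of a run of $2^j$ blocks carries at most a fraction $(1+\theta)^{-j}$ of its length.

Take the least $j\ge2$ making this fraction at most $\eta/2$, and put $K=2^j\le(\log M)^C$. Define the window lengths
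$$W_i=U_i+\dots+U_{i+K-1},\qquad 1\le i\le N'=N-K+1.$$
By the choice of $K$, $|\log(W_{i+1}/W_i)|\le\eta$. The arithmetic mean is additive and the geometric mean is superadditive, so $W$ also satisfies (D.2).

Let $u$ equal $W_i$ on $(i-1,i]$. Map any real subinterval of $[0,N']$ affinely onto the smallest interval with integer endpoints that contains it. Each point moves by less than $1$, so $\log u$ changes by at most $\eta$. Hence Lemma C.1 applies with $\Gamma_1=\Gamma e^{3\eta}$, for which $b=a+O(\eta)$.

Put $\nu=N/K$. By (D.3), $\sum_{i=K}^{N'}U_i\ge cX_{Nm}\ge c$. Each of these blocks lies in $K$ windows, so the mean of $u$ is at least $c/\nu$.

**Step 3: summing the reciprocals.** Let $\mathcal I$ consist of the indices $1,\,1+K/2,\,1+K,\dots$ not exceeding $N'-K$. On $\mathcal G$, for $i\in\mathcal I$ and $0\le l<K/2$, inequality (D.3) gives
$$W_{i+l}\le W_i+W_{i+K}\le CW_i.$$
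Lemma C.1 therefore yields
$$\#\{i\in\mathcal I:W_i\le t/\nu\}\le C\nu\,t^{1/(b-1)}.$$
Since $\nu^{b-a}\le C$, the $j$th smallest of these $W_i$ is at least $c\nu^{-a}j^{a-1}$. Thus, on $\mathcal G$,
$$\sum_{i\in\mathcal I}W_i^{-1}\le C\nu^a\sum_{j\le3\nu}j^{1-a}\le C\omega_M\nu^\kappa,\tag{D.4}$$
where $\omega_M=\log M$ if $a=2$ and $\omega_M=1$ otherwise.

To treat $\mathcal G^c$, pass from the run of all $M+1$ spacings to a given window through $O(\log M)$ nested runs, each with at least half the spacings of the preceding one. Every such run has at least three spacings. By (A.1), each successive ratio of lengths has conditional moment of order $-2$ at most $C$. Hence $\mathbb E_QW_i^{-2}\le M^C$.

By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to the expectation of the sum in (D.4). That expectation is therefore at most $C\omega_M\nu^\kappa$.

**Step 4: recursion.** Every $X_d$ with $1\le d\le(M+1)/2$ lies strictly inside a window indexed by $\mathcal I$. The restriction property gives
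$$\mathbb E_Q\sum_{d\le(M+1)/2}\frac1{X_{d+1}-X_{d-1}}\le\Phi_{mK}\,\mathbb E_Q\sum_{i\in\mathcal I}W_i^{-1}\le C\omega_MM^\kappa\,\frac{\Phi_{mK}}{(mK)^\kappa}.$$
The remaining indices are handled by the reflection $x\mapsto1-x$, $d\mapsto M+1-d$, which preserves the model.

Put $A_M=\max_{k\le M}\Phi_k/k^\kappa$. We have shown that, for large $M$,
$$A_M\le C\omega_M\,A_{\lfloor(\log M)^C\rfloor}.$$
Two iterations bring a large index $M$ below $\log M$. Therefore $A_M\le C^{\log^*M}$ when $a\neq2$. When $a=2$, induction gives $A_M\le C(\log M)^2$. This proves (D.1). ∎

### E. Proof of Theorem 2.3 and validity of (2.4)

*Part (i).* Put $R=M^\kappa\Lambda_M$, $\epsilon=R/n\to0$ and $\delta=\sqrt\epsilon$. Let $D_d=1-X_d$ for $d\le M/2$, and $D_d=X_d$ otherwise. By (A.1),
$$Q(D_d<t)\le\tau(t):=(4\Gamma^2t)^{(M+1)/2},\qquad t>0.\tag{E.1}$$
Because $R$ is bounded by a polynomial in $M$, the product $R\tau(\delta)$ stays bounded.

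Under $F_d$, the set appearing in (E.1) has probability at least $t/\Gamma$, for $t\le1$. A small fixed $t$ makes $\tau(t)\le t/(2\Gamma)$ for all $M\ge2$, so $\mathrm{Var}\,g_d\ge c$. Together with (A.2) and Lemma A.1, this gives
$$cM\le V\le\sum_d\mathbb Eg_d^2\le\min(CV,R).\tag{E.2}$$

*Higher-order terms.* For $|S|\ge2$, let $d(S)=\min S$ if $\min S\le M/2$, and let $d(S)=\max S$ otherwise. Consider $d=d(S)\le M/2$, the other case being symmetric. Write $S=\{d\}\cup S'$. Let $\beta^x$ refer to the classes $d+1,\dots,M$ conditioned to exceed $x$. By the restriction property,
$$g_S(x_S)\le g_d(x_d)\left(\frac{\Gamma}{1-x_d}\right)^{|S'|}\frac{\beta^{x_d}_{\setminus S'}}{\beta^{x_d}}.$$
Use this bound on $\{D_d\ge\delta\}$, and use $g_S\le\beta_{\setminus S}/\beta$ on the complement. Lemma A.1 and (E.1) give, for $\epsilon\le1$,
$$\sum_{|S|\ge2}n^{-|S|}\mathbb E_Qg_S\le\frac{e^{\Gamma\epsilon/\delta}-1}{n}\sum_d\mathbb Eg_d^2+\epsilon^2\tau(\delta).$$
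The right side is $o(V/n)$, by (E.2) and the boundedness of $R\tau(\delta)$. Hence
$$\widehat\beta/\beta-1=\frac1n\sum_{d,i}\{g_d(Y_{di})-1\}+o_p(\sqrt{V/n}).$$

*Lindeberg's condition.* It suffices to show that $\max_d\|g_d\|_\infty^2=o(nV)$. By symmetry take $d\le M/2$. Write $g_d=P_-P_+/\beta$, where
$$P_-(x)=\Pr(Y_1<\dots<Y_{d-1}<x),\qquad P_+(x)=\Pr(x<Y_{d+1}<\dots<Y_M).$$
The function $P_-$ is nondecreasing and $P_+(1)=0$. Therefore
$$\|g_d\|_\infty^2\le\frac2\beta\int_0^1g_d\,P_-\,|P_+'|\,dx.$$
Lemma A.1 supplies two bounds:
$$\frac{|P_+'(x)|}{P_+(x)}=\frac{f_{d+1}(x)}{1-F_{d+1}(x)}\,\frac{\beta^x_{\setminus(d+1)}}{\beta^x}\le\frac{\Gamma R}{1-x},\qquad \frac{P_-|P_+'|}{\beta}\le\Gamma\,\frac{\beta_{\setminus\{d,d+1\}}}{\beta}\le\Gamma R^2.$$
Using the first on $[0,1-\delta]$ and the second on $(1-\delta,1]$,
$$\|g_d\|_\infty^2\le C\frac R\delta\,\mathbb Eg_d^2+CR^2\tau(\delta)=o(nV).$$

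We conclude that $\sqrt{n/V}\,(\widehat\beta/\beta-1)\xrightarrow{d}N(0,1)$, with $V/n\le\epsilon\to0$. Also $1-\beta\ge\Pr(Y_2<Y_1)\ge1/(2\Gamma^2)$. A Taylor expansion of (1.1) now gives
$$w\ell(\beta)=\frac nV\left(\frac{\widehat\beta}\beta-1\right)^2\{1+o_p(1)\},\tag{E.3}$$
which proves (i).

*Part (ii).* Here $M\to\infty$. Suppose first that $a\le2$. Take $F$ and $F'$ from Proposition 3.1, with $s=s_0/\sqrt n$. Markov's inequality under $F'$ gives, for every $t>0$,
$$\Pr\nolimits_F\{\widehat\beta>t\beta(F)\}\le Cs_0+t^{-1}e^{-s_0M/(2\sqrt n)}.$$
The last term vanishes in the limit, and $s_0$ can be arbitrarily small.

If $a>2$, take $F$ from Section 3.2. For fixed $y$, the probability that some observation from class 1 falls below $y$ is at most $CnyM^{-a}\to0$. The tuples whose first entry exceeds $y$ contribute $Q(X_1>y)$ to $\mathbb E(\widehat\beta/\beta)$. By Proposition 3.2(a), this is arbitrarily small for large $y$.

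In both cases $\widehat\beta/\beta\to0$ in probability. Since $\beta\le\Gamma^M/M!\to0$, formula (1.1) gives $\ell(\beta)/(2Mn\beta)\to1$ in probability. No deterministic rescaling can then have a nondegenerate limit. ∎

*The interval (2.4).* Put $n'=\lfloor n/B\rfloor$. Let $\widehat\beta_j$ and $\ell_j$ be the estimate and the statistic from subsample $j$. The variables
$$\xi_j=\sqrt{n'/V}\,(\widehat\beta_j/\beta-1)$$
are independent and identically distributed, and they are asymptotically standard normal by part (i). Moreover $\sqrt{n'/V}\,(\widehat\beta/\beta-1)=o_p(1)$.

The constant $w$ does not depend on the sample size. The expansion (E.3) thus gives $w\ell_j-\xi_j^2=o_p(1)$, with the same law for each $j$. Hence the empirical distribution of the $w\ell_j$ converges in probability to $\chi^2_1$, and $\widehat w/w\to1$ in probability. The coverage of (2.4) therefore tends to $1-\alpha$ along every sequence in the model, that is, uniformly.

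Finally, $\widehat w\,\ell(\widehat\beta e^{t\sqrt{V/n}})\to t^2$ in probability for each fixed $t$, and $\ell$ is monotone on either side of $\widehat\beta$. The log-length of (2.4) is thus $O_p(\sqrt{V/n})$, and $V\le M^\kappa\Lambda_M$ by (E.2). ∎
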